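# When Does Preemption Need Extended Strategies?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preemption in continuous time is commonly modelled with the extended mixed strategies of Fudenberg and Tirole, which Riedel and Steg carried over to stochastic timing games. We ask when subgame-perfect equilibria exist without the extensions. Our condition concerns the nodes in, or at the entrance of, the preemption region. At each of them some player must have a strict first-mover advantage and a leader payoff that is a semimartingale for a short while.

For symmetric games with a martingale follower payoff, costly ties and no predictable jumps, the condition is necessary and sufficient for a preemptive equilibrium without extensions. For payoffs that are continuous up to infinity in a Brownian filtration, symmetric or not, it lets us remove the extensions from any equilibrium that uses them only for preemption. The outcome is preserved unless they are used at time zero.

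The standard Brownian market entry game turns out to have an equilibrium without extensions if and only if the firms' costs differ. We also consider a grab-the-dollar game whose prize is a smooth function of a non-monotone Lévy process, positive on a bounded interval, and which does not start at an end of that interval. It has such an equilibrium if and only if the process is compound Poisson or does not hit points, and it then has a pure one.

*JEL subject classification:* C61, C73, D21, L13

*MSC subject classification:* 60G40, 60G51, 91A25, 91A55

*Keywords:* timing games, preemption, subgame-perfect equilibrium, semimartingales, polar sets

## 1 Introduction

The aim of this paper is to find out when a stochastic preemption game has a subgame-perfect equilibrium in *standard* mixed strategies, that is, in distribution functions over time. Riedel and Steg (2014), following Fudenberg and Tirole (1985), equip each player with a second process, the extension. A player who is supposed to move now must be deterred from moving slightly later, and the extension supplies the threat that discrete time would place on the following date. Deterministic examples show that equilibria may fail to exist without it. To our knowledge it has not been determined which stochastic games require it.

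There is a natural substitute. Let one player stop for sure and let the other stop at a hazard rate. The second player never actually moves, so the threat costs him nothing. Subgame perfection, however, requires one and the same hazard to work from every stopping time. It has to offset the drift of the leader's payoff, and each unit of hazard costs the leader his first-mover advantage.

Two things can therefore go wrong. The leader's payoff may have no drift of finite variation, or the advantage may vanish for both players just when preemption begins. We call a node *tame* if neither happens. We show that these are the only obstacles in two broad classes of games.

The first class consists of symmetric games with a martingale follower payoff, costly ties and no predictable jumps. In any filtration, such a game has a standard equilibrium that ends play immediately in the preemption region if and only if all preemption nodes are tame (Theorem 3.3).

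The second class consists of possibly asymmetric games with continuous payoffs in a Brownian filtration, subject to a mild condition at infinity. Here tameness lets us remove the extensions from every equilibrium that uses them only for preemption. The outcome does not change unless they are used at time zero (Theorem 3.4).

The resulting dividing lines are sharp. The market entry game of Riedel and Steg has no standard equilibrium, but any difference in investment costs creates one. In a grab-the-dollar game driven by a Lévy process, existence is decided by Kesten's integral test for hitting points. When the test allows an equilibrium, no randomization is needed at all, because jumps can serve as the signal to exchange roles.

The closest earlier work is that of Hendricks and Wilson (1992) on deterministic preemption games. The stopping rate $dL/(L-F)$, equilibria in which one player moves immediately, and non-existence results all go back to them. A costless threat by a player who never wins also sustains the Bertrand equilibria of Blume (2003). Among stochastic models, Steg (2018a, b) constructs equilibria for large classes of games, relying on the extensions wherever there is preemption. Boyarchenko and Levendorskii (2014) study preemptive investment under Lévy uncertainty. Christensen and Oliú (2026) use standard hazard rates to build symmetric equilibria with delay for diffusions, in games whose one-player stopping problem has infinite value. Our integrability assumption excludes those games.

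A second strand works without extensions and obtains $\varepsilon$-equilibria (Laraki, Solan and Vieille, 2005; Laraki and Solan, 2013), or exact equilibria under a second-mover advantage (Décamps, Gensbittel and Mariotti, 2024). We are concerned with exact equilibria under a first-mover advantage, and with necessary as well as sufficient conditions.

Section 2 recalls the framework. Section 3 contains the general results and Section 4 applies them to three examples. Proofs and technical results are in the appendix.

## 2 Timing games and standard strategies

Two players, always denoted $i\ne j$ or $k\ne l$, observe a filtration $(\mathscr F_t)$. The game ends when someone stops. Player $i$ then receives $L^i$ if he stops alone, $F^i$ if the other does, and $M^i$ if both do. If nobody ever stops he receives $M^i_\infty$, and we put $L^i_\infty=F^i_\infty=M^i_\infty$. His first-mover advantage is
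$$D^i:=L^i-F^i .$$

**Assumption 2.1.**

1. The filtration is right-continuous and complete.
2. The processes $L^i,F^i,M^i$ are adapted and càdlàg on $[0,\infty)$, and $E\sup_{t\le\infty}(|L^i_t|+|F^i_t|+|M^i_t|)<\infty$.
3. $F^i\ge M^i$.

This assumption is in force throughout. The game is *symmetric* if the payoff processes do not depend on $i$.

Martingales, submartingales and supermartingales are understood on $[0,\infty]$. A process has one of these properties *on* $[\vartheta,\sigma]$ if the corresponding relation holds for all stopping times between $\vartheta$ and $\sigma$. A process $Z$ is a *semimartingale on* $[\vartheta,\sigma]$ if $(Z_{t\wedge\sigma}-Z_{t\wedge\vartheta})_{t<\infty}$ is a semimartingale.

The filtration is *continuous* if all its martingales are continuous, as in a Brownian filtration. Every stopping time $\tau$ is then announced by stopping times $\tau_n\uparrow\tau$ with $\tau_n<\tau$ on $\{\tau>0\}$.

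### 2.1 Strategies and payoffs

We use the definitions of Riedel and Steg (2014, Section 2). Every stopping time $\vartheta$ starts a subgame, for which player $i$ chooses two processes:

- an adapted, right-continuous distribution function $G_i^\vartheta$ on $[\vartheta,\infty]$;
- a progressively measurable extension $\alpha_i^\vartheta$ with values in $[0,1]$, which is right-continuous where it lies in $(0,1)$ and positive only where $G_i^\vartheta=1$.

Write $S_i^\vartheta=1-G_i^\vartheta$. Time consistency requires that the extensions for different subgames agree at later stopping times, and that
$$S_i^\vartheta(t)=S_i^\vartheta(\vartheta'-)\,S_i^{\vartheta'}(t)\qquad\text{for }\vartheta\le\vartheta'\le t<\infty. \tag{2.1}$$
We omit the superscript when the subgame is clear.

Let $\hat\tau=\hat\tau^\vartheta=\inf\{t\ge\vartheta:\alpha_1(t)+\alpha_2(t)>0\}$. Player $i$'s payoff is
$$V_i=E\Big[\int_{[0,\hat\tau)}\!S_jL^i\,dG_i+\int_{[0,\hat\tau)}\!S_iF^i\,dG_j+\sum_{s<\hat\tau}\Delta G_i(s)\Delta G_j(s)M^i_s+S_1(\hat\tau-)S_2(\hat\tau-)\,v^i\,\Big|\,\mathscr F_\vartheta\Big]. \tag{2.2}$$
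Here $v^i=p_iL^i_{\hat\tau}+p_jF^i_{\hat\tau}+p_0M^i_{\hat\tau}$, for a probability vector $(p_0,p_1,p_2)$ given by their Definition 2.9. We need just one more feature of that definition. If only one player uses an extension, the outcome is that of $(G_1,G_2)$, except that part of a tie at $\hat\tau$ may be turned into that player becoming follower.

An *equilibrium* is always a subgame-perfect one: a pair of time-consistent strategies that are mutual best replies at every stopping time. It is *standard* if all extensions vanish at finite times, and *pure* if in addition every $G_i^\vartheta$ takes only the values $0$ and $1$. The *outcome* of a subgame is the law, given $\omega$, of the time at which play ends and of the set of players who stop.

The next lemma, a variant of Lemma 3.1 in Steg (2018a), shows that it does not matter whether deviations from a standard equilibrium may use extensions. Let $\tau_i(x)=\inf\{t:G_i(t)\ge x\}$ for $x\in(0,1)$. Given $G_j$, put
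$$Y_t:=\int_{[0,t]}F^i\,dG_j+S_j(t)L^i_t=\int_0^1F^i_{t\wedge\tau_j(x)}\,dx+S_j(t)D^i_t,\qquad t\in[\vartheta,\infty]. \tag{2.3}$$

**Lemma 2.2.** *Against a standard $G_j$, every strategy of player $i$ earns at most $\int_0^1E[Y_{\tau_i(x)}\mid\mathscr F_\vartheta]\,dx$. His best-reply value is $\operatorname{ess\,sup}_{\tau\ge\vartheta}E[Y_\tau\mid\mathscr F_\vartheta]$, whether he may use extended, standard or only pure strategies. If $G_i$ is a best reply, then $\tau_i(x)$ attains this value for almost every $x$.*

*Proof:* See appendix.

### 2.2 Preemption nodes

The preemption region is $\mathcal P=\{D^1>0,\ D^2>0\}$. Put
$$\tau^{\mathcal P}(t)=\inf\{u\ge t:u\in\mathcal P\},\qquad \bar{\mathcal P}=\{t<\infty:t=\tau^{\mathcal P}(t)\}.$$
The set $\bar{\mathcal P}$ is closed under decreasing limits, and $D^1,D^2\ge0$ on it.

**Definition 2.3.** A stopping time $\vartheta$ is a *preemption node* if $\vartheta=\tau^{\mathcal P}(\vartheta)$ a.s. Such a node is

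1. *neutral* if $P(\vartheta<\infty)>0$ and $D^1_\vartheta=D^2_\vartheta=0$ a.s.;
2. *tame* if there are an $\mathscr F_\vartheta$-measurable player $i$ and a stopping time $\sigma\ge\vartheta$ such that $L^i$ is a semimartingale on $[\vartheta,\sigma]$, and $\sigma>\vartheta$ and $D^i_\vartheta>0$ on $\{\vartheta<\infty\}$.

If $L^1$ and $L^2$ are semimartingales, all preemption nodes are tame exactly when none is neutral.

We say that play *ends at once* at $\vartheta$ where $S_1^\vartheta(\vartheta)S_2^\vartheta(\vartheta)=0$. An equilibrium is *preemptive* if this happens on $\{\vartheta\in\mathcal P\}$ for every $\vartheta$. Suppose that $\vartheta\le\theta_n\downarrow\theta$ and that play ends at once at every $\theta_n$. Then (2.1) and right-continuity give
$$S_1^\vartheta(\theta)S_2^\vartheta(\theta)=0. \tag{2.4}$$
For a preemption node $\vartheta$, the times
$$\theta_n=\inf\{t\ge\vartheta:D^1_t\wedge D^2_t\ge1/n\} \tag{2.5}$$
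decrease to $\vartheta$ and lie in $\mathcal P$ where they are finite. So a preemptive equilibrium ends play at once at every preemption node.

## 3 The need for extended strategies in equilibrium

### 3.1 Two obstacles

Suppose that player $i$ is to stop immediately and that $L^i$ has drift $dA$. By (2.3), a continuous hazard $d\Lambda$ of the opponent deters any delay if
$$D^i\,d\Lambda\ge dA. \tag{3.1}$$
The hazard must be finite to the right of the current node. Otherwise $G_j$ jumps to one and the players collide. Our first result shows that no other standard strategies get around these requirements.

**Proposition 3.1.** *Consider a standard equilibrium and a preemption node $\vartheta$ with $F^k_\vartheta>M^k_\vartheta$ on $\{\vartheta<\infty\}$ for $k=1,2$.*

1. *If the equilibrium is preemptive and $\vartheta\in\mathcal P$ on $\{\vartheta<\infty\}$, then $\vartheta$ is tame.*
2. *Suppose that play ends at once at $\vartheta$. Suppose also that there is a stopping time $\rho\ge\vartheta$, with $\rho>\vartheta$ on $\{\vartheta<\infty\}$, such that $D^k_\rho\ge0$ and $F^k$ is a submartingale on $[\vartheta,\rho]$ for $k=1,2$. Then $\vartheta$ is not neutral.*

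*Proof:* See appendix.

**Remark 3.2.** If $F^1$ and $F^2$ are submartingales, one can take $\rho=\infty$. Some condition on $F$ is needed. Let $L_t=(t\wedge1)^2$, $F_t=-(t\wedge1)$, $M_t=F_t-1$ and $M_\infty=-2$. Time zero is neutral, and yet it is an equilibrium for player 1 always to stop immediately and for player 2 to stop at rate $2$.

### 3.2 Symmetric games

Recall that a process is quasi-left-continuous if it does not jump at predictable times.

**Theorem 3.3.** *Let the game be symmetric. Assume that $F$ is a martingale, that $F>M$ at finite times, and that $L$ and $F$ are quasi-left-continuous.*

1. *A standard preemptive equilibrium exists if and only if every preemption node is tame.*
2. *If the filtration is continuous and $D_t\to0$ as $t\to\infty$, every standard equilibrium is preemptive. The condition is then necessary and sufficient for the existence of any standard equilibrium.*

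*Proof:* See appendix.

The equilibrium divides the preemption region into short intervals. On each of them one player stops for sure and the other uses a hazard satisfying (3.1). The roles are exchanged from one interval to the next, so a leader who lets his interval pass loses his advantage.

### 3.3 Removing the extensions from a given equilibrium

In an asymmetric game the roles cannot be exchanged freely. Instead we let the follower's hazard explode as the *end* of the leader's interval approaches, which causes no collision at any node.

We say that an equilibrium *uses extensions only for preemption* if, for both players, $\alpha_i^0$ vanishes at finite times outside $\bar{\mathcal P}$ and $\alpha_i^\vartheta=\alpha_i^0$ on $[\vartheta,\infty)$ for every $\vartheta$. The extensions in Proposition 3.1 and Theorem 3.3 of Riedel and Steg (2014) are of this kind. Behaviour elsewhere is unrestricted and may include wars of attrition.

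**Theorem 3.4.** *Let the filtration be continuous. Let $L^i$ and $F^i$ be continuous on $[0,\infty)$, with $\liminf_{t\to\infty}L^i_t\ge M^i_\infty$, for $i=1,2$. Assume that every preemption node is tame.*

*Then for every equilibrium that uses extensions only for preemption there is a standard equilibrium with the same outcome from time zero on the event $\{\hat\tau^0>0\}$. It is preemptive if the given one is.*

*Proof:* See appendix.

Together with Proposition 3.1(2) and the last observation of Section 2, this gives a second exact criterion.

**Corollary 3.5.** *Let the filtration and the payoffs satisfy the continuity and limit conditions of Theorem 3.4. Assume that each $L^i$ is a semimartingale, each $F^i$ is a submartingale, and $F^i>M^i$ on $\bar{\mathcal P}$. Suppose there is a preemptive equilibrium that uses extensions only for preemption. Then there is a standard preemptive equilibrium if and only if no node is neutral.*

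For example, let the advantages be discounted functions of a non-degenerate planar Brownian motion. Suppose they vanish together only at countably many states, none of which is the initial one. Then no node is neutral, because planar Brownian motion does not hit points.

The threats used in Theorem 3.4 work even when the threatening player has no wish to lead. This limits what subgame perfection can exclude.

**Proposition 3.6.** *Let $L^k,F^k$ be continuous on $[0,\infty)$ and $L^k$ be a semimartingale, $k=1,2$. Suppose the game has a standard equilibrium. Let $\tau$ be a stopping time and $i$ an $\mathscr F_\tau$-measurable player with $D^i_\tau>0$ on $\{\tau<\infty\}$. Put $\xi^i=L^i_\tau$ and $\xi^j=F^j_\tau$.*

*Then "$i$ stops alone at $\tau$" is the outcome of a standard equilibrium if and only if*
$$E[\xi^k\mid\mathscr F_\theta]\ge L^k_\theta\quad\text{on }\{\theta<\tau\} \tag{3.2}$$
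*for $k=1,2$ and all stopping times $\theta$.*

*Proof:* See appendix.

Condition (3.2) is already necessary for a Nash equilibrium at time zero. Among these outcomes, perfection at all stopping times therefore refines nothing.

## 4 Illustrative examples

We revisit the three themes of the examples in Riedel and Steg (2014, Section 4): grabbing a dollar, entering a market, and jumps. Throughout, $r>0$ and $M^i_\infty=0$.

### 4.1 Example: grab-the-dollar with a rough prize

Let the filtration be Brownian and let the prize $X$ be adapted, continuous, bounded and strictly positive. Both players have the payoffs $L_t=e^{-rt}X_t$, $F_t=0$ and $M_t=-e^{-rt}$. Every finite time lies in $\mathcal P$, so Theorem 3.3 reads as follows.

**Proposition 4.1.** *This game has a standard equilibrium if and only if every stopping time $\vartheta$ admits a stopping time $\sigma\ge\vartheta$, strictly later on $\{\vartheta<\infty\}$, such that $X$ is a semimartingale on $[\vartheta,\sigma]$.*

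Take $X=1+\tanh B^H$ for a fractional Brownian motion $B^H$ in its own filtration, which is Brownian (Norros, Valkeila and Virtamo, 1999). On every interval, $B^H$ has infinite quadratic variation if $H<\frac12$, and zero quadratic variation but infinite variation if $H>\frac12$ (Rogers, 1997). In neither case can it agree with a semimartingale on an initial interval. So a standard equilibrium exists exactly for $H=\frac12$.

### 4.2 Example: market entry with equal or unequal costs

Let $X$ be a geometric Brownian motion in its own filtration, with $X_0>0$, drift $\mu<r$ and non-zero volatility. A duopolist earns $X$ and a monopolist $\kappa X$, where $\kappa>1$. Entry costs are $0<I_1\le I_2$. The payoffs are
$$M^i_t=e^{-rt}\Big(\frac{X_t}{r-\mu}-I_i\Big),\qquad F^i_t=\operatorname*{ess\,sup}_{\tau\ge t}E[M^i_\tau\mid\mathscr F_t],$$
$$L^i_t=M^i_t+(\kappa-1)\,E\Big[\int_t^{\tau^F_j(t)}e^{-rs}X_s\,ds\,\Big|\,\mathscr F_t\Big].$$
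Here $\tau_j^F(t)$ is firm $j$'s optimal entry time as follower. It is the first time from $t$ on at which $X$ is at or above a threshold $x_j^F$, which is proportional to $I_j$.

Equal costs give the model of Riedel and Steg (2014, Section 4.2), and unequal costs a case of Pawlina and Kort (2006). In the equilibrium of Steg (2018b, Theorem 3.4 and Proposition 3.5), firm 2 plans to enter at $\eta(\vartheta)=\tau^{\mathcal P}(\vartheta)\wedge\tau_2^F(\vartheta)$. Firm 1 plans to enter at the earliest time $\tau^*(\vartheta)$ that maximizes $E[L^1_\tau\mid\mathscr F_\vartheta]$ over $\vartheta\le\tau\le\eta(\vartheta)$. These plans exist and are time-consistent.

**Proposition 4.2.** *The market entry game has a standard equilibrium if and only if $I_1\ne I_2$. If $I_1<I_2$ and the game starts outside $\bar{\mathcal P}$, there is one with the outcome of Steg's equilibrium.*

*Proof:* See appendix.

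### 4.3 Example: jumps and pure strategies

Let $X$ be a real Lévy process in its own augmented filtration, with $Ee^{\mathrm i\xi(X_t-X_0)}=e^{-t\Psi(\xi)}$, whose paths are not monotone. Let $\ell\in C^2(\mathbb R)$ be bounded with bounded first and second derivatives. Assume that $\{\ell>0\}=(a,b)$ is a bounded non-empty interval and that $X_0\notin\{a,b\}$. Both players have the payoffs
$$L_t=e^{-rt}\ell(X_t),\qquad F_t=0,\qquad M_t=-e^{-rt}.$$

We use the theorem of Kesten (1969) and Bretagnolle (1971); see Kyprianou (2014, Theorem 7.12). It concerns a process $X$ that is not compound Poisson, and the integral
$$J:=\int_{\mathbb R}\operatorname{Re}\frac1{1+\Psi(\xi)}\,d\xi .$$
If $J=\infty$, each given point is a.s. never visited at a positive time. If $J<\infty$ and the paths are not monotone, each given point is visited with positive probability. For a compound Poisson process $\Psi$ is bounded, so $J=\infty$.

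**Theorem 4.3.** *For this game the following are equivalent.*

1. *There is a standard equilibrium.*
2. *There is a pure equilibrium.*
3. $J=\infty$.

*Proof:* See appendix.

For a symmetric stable process, the extensions are thus needed exactly when the index exceeds $1$. Any Brownian component, however small, makes them necessary. In the pure equilibria the right to move passes to the rival at the next jump above a certain size, or earlier. The threat is then carried out if the leader hesitates.

## 5 Conclusion

In the games covered here, extended strategies are needed for preemption in two situations. One is that leader payoffs are too rough to be semimartingales. The other is that preemption can begin at a moment when both players are indifferent about their roles. The second situation is built into symmetric diffusion models, but unequal costs, a second source of noise, or suitable jumps can remove it.

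Our standard equilibria assign the roles by a rule that depends on the path, and they are neither symmetric nor Markovian. The extensions keep their purpose if one wants symmetric play or a theory of coordination failure.

We have not characterized asymmetric games with jumps. Nor have we shown that tameness is necessary at asymmetric boundary nodes when leader payoffs are not semimartingales. Proposition 3.6 raises the further question of how to refine the equilibrium concept so as to exclude threats that are never tested.

## A Appendix

### A.1 Proofs

The lemmas of Section A.2 rely only on Section 2.

**Proof of Lemma 2.2.** If player $i$ uses an extension at $\hat\tau<\infty$, then $G_i(\hat\tau)=1$ by right-continuity. By the rule recalled after (2.2) and $F^i\ge M^i$, he earns at most what $G_i$ would earn if every tie paid $F^i$. By Fubini's theorem and a change of variable, this amount is
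$$E\Big[\int_{[0,\infty]}Y\,dG_i\,\Big|\,\mathscr F_\vartheta\Big]=\int_0^1E[Y_{\tau_i(x)}\mid\mathscr F_\vartheta]\,dx .$$
Conversely, stopping at $\theta$ earns the conditional expectation of
$$Y_\theta-\Delta G_j(\theta)\,(F^i_\theta-M^i_\theta). \tag{A.1}$$
For $\theta=\tau+1/n$ this converges to $Y_\tau$, and the convergence is dominated. The remaining claims follow from these two bounds. ∎

**Proof of Proposition 3.1.** We work on $\{\vartheta<\infty\}$. In both parts some player $i$ has $G_i(\vartheta)=1$. The other earns $F^j_\vartheta-G_j(\vartheta)(F^j_\vartheta-M^j_\vartheta)$ and could earn $F^j_\vartheta$. Hence $S_j(\vartheta)=1$, and $i$ is unique and $\mathscr F_\vartheta$-measurable.

(1) Let $\sigma$ be the first time at which $S_j^\vartheta\le\frac12$ or $D^1\wedge D^2$ is at most half its value at $\vartheta$, capped at $\vartheta+1$. By right-continuity $\sigma>\vartheta$.

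Take stopping times $\vartheta\le\theta\le\tau\le\sigma$. On $\{\theta<\sigma\}$ we have $\theta\in\mathcal P$, and $S_j^\theta(\theta)>0$ by (2.1). So player $i$ stops for sure in the subgame at $\theta$. Let $Y^\theta$ be the process (2.3) for that subgame. Lemma 2.2 gives $E[Y^\theta_\tau\mid\mathscr F_\theta]\le Y^\theta_\theta$ on $\{\theta<\sigma\}$. By (2.1),
$$Y^\vartheta_t=\int_{[0,\theta)}F^i\,dG_j^\vartheta+S_j^\vartheta(\theta-)\,Y^\theta_t\qquad\text{for }t\ge\theta .$$
Thus $Y^\vartheta$ is a càdlàg supermartingale on $[\vartheta,\sigma]$.

The integral $\int F^i\,dG_j^\vartheta$ has finite variation, so $S_j^\vartheta L^i$ is a semimartingale on $[\vartheta,\sigma]$. Multiply it by $\mathbf 1_{[\vartheta,\sigma)}/S_j^\vartheta$, which is adapted, càdlàg and of finite variation, and add $L^i_\sigma\mathbf 1_{[\sigma,\infty)}$. This shows that $L^i$ is a semimartingale on $[\vartheta,\sigma]$.

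(2) Suppose that $\vartheta$ is neutral. Then player $i$ earns $L^i_\vartheta=F^i_\vartheta$. Let $\tau_n=\theta_n\wedge\rho$, with $\theta_n$ from (2.5). By (2.3) and the submartingale property,
$$E[Y_{\tau_n}\mid\mathscr F_\vartheta]\ge F^i_\vartheta+E[S_j(\tau_n)D^i_{\tau_n}\mid\mathscr F_\vartheta].$$
The last integrand is non-negative. It is positive where $\theta_n<\rho$ and $S_j(\theta_n)>0$, and a.s. on $\{\vartheta<\infty\}$ this holds for all large $n$. So for some $n$ it is positive with positive probability, which contradicts Lemma 2.2. ∎

**Proof of Theorem 3.3.** (1) Suppose there is a standard preemptive equilibrium, and let $\vartheta$ be a preemption node. If $\{\vartheta<\infty,\ D_\vartheta=0\}$ had positive probability, setting $\vartheta=\infty$ off this event would give a neutral node. Proposition 3.1(2) with $\rho=\infty$ excludes that. Hence $\vartheta\in\mathcal P$ on $\{\vartheta<\infty\}$, and $\vartheta$ is tame by Proposition 3.1(1).

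Conversely, let $\gamma$ be a tame node with associated time $\sigma$. Decrease $\sigma$ so that $\sigma\le\gamma+1$ and $D\ge D_\gamma/2$ on $[\gamma,\sigma)$. Since $F$ is a martingale, $D$ is a semimartingale on $[\gamma,\sigma]$, and so is its positive part $D^+$. The latter has an integrable supremum and is quasi-left-continuous. Therefore $dD^+=dN+dA$ on $(\gamma,\sigma]$, with a local martingale $N$ and a continuous process $A$ of finite variation.

Put $d\Lambda=|dA|/D_-$ on $(\gamma,\sigma]$ and $d\Lambda=0$ elsewhere. Then $\Lambda$ is finite and continuous, and on $(\gamma,\sigma]$
$$d(e^{-\Lambda}D^+)=e^{-\Lambda}(dN+dA-|dA|).$$
Being dominated, $e^{-\Lambda}D^+$ is a supermartingale on $[\gamma,\sigma]$. It is non-negative, so it remains a supermartingale when its value at $\sigma$ is replaced by zero. Lemma A.2 now applies.

(2) In a continuous filtration, the quasi-left-continuous process $D$ is continuous. Suppose that, on an event of positive probability, $D_\vartheta>0$ and play does not end at once at $\vartheta$. We work on that event.

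By Lemma 2.2, (2.3) and the martingale property of $F$, for almost every $x$ the time $\tau_i(x)$ maximizes $E[S_j(\tau)D_\tau\mid\mathscr F_\vartheta]$. The maximum is at least $S_j(\vartheta)D_\vartheta>0$. The same holds with $i$ and $j$ exchanged.

Let $\zeta=\inf\{t:S_i(t)=0\}>\vartheta$, and announce it by times $\zeta_n\ge\vartheta$. Let $\tau$ be a maximizer for player $j$, and put $D^*=\sup_tD^+_t$. On $\{\tau\ge\zeta_n\}$, optimality gives
$$S_i(\zeta_n)D_{\zeta_n}\le E[S_i(\tau)D_\tau\mid\mathscr F_{\zeta_n}]\le S_i(\zeta_n)\,E[D^*\mathbf 1_{\tau<\zeta}\mid\mathscr F_{\zeta_n}].$$
Divide by $S_i(\zeta_n)>0$ and let $n\to\infty$. The event $\{\tau<\zeta\}=\bigcup_n\{\tau<\zeta_n\}$ belongs to $\bigvee_n\mathscr F_{\zeta_n}$, so martingale convergence yields $D_\zeta\le0$ on $\{\tau\ge\zeta\}$. Taking $\tau=\tau_j(x)$ along a suitable sequence $x\uparrow1$, we find that $S_j(\zeta-)=0$ wherever $D_\zeta>0$.

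Now $\tau_i(x)\uparrow\zeta$ as $x\uparrow1$, and $D$ is continuous on $[0,\infty]$. It follows that $\limsup_{x\uparrow 1}S_j(\tau_i(x))D_{\tau_i(x)}\le0$. By Fatou's lemma player $i$'s maximum is not positive, a contradiction. ∎

**Proof of Theorem 3.4.** *Construction.* Put $\rho_0=0$. Given $\rho_\beta$, let $\gamma_\beta=\hat\tau^{\rho_\beta}$. This is a preemption node, because $\bar{\mathcal P}$ is closed under decreasing limits. It is tame, so Lemma A.3 provides rules on an interval $[\gamma_\beta,\rho_{\beta+1})$. On $[\rho_\beta,\gamma_\beta)$ let the players follow their original distribution functions.

Lemma A.1 combines these rules into standard strategies, which are preemptive if the original ones are. Lemma A.3 shows that they are best replies on $[\gamma_\beta,\rho_{\beta+1})$.

It remains to consider a subgame $\vartheta$ on the event $\{\rho_\beta\le\vartheta<\gamma_\beta\}$. There $\hat\tau^\vartheta=\gamma_\beta=:\gamma$, because the original extensions do not depend on the subgame. Let $G_k$, $S_k$, $V_k$ and $v^k$ refer to the original equilibrium. For player $k$ define
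$$Z_t=\begin{cases}\int_{[0,t]}F^k\,dG_l+S_l(t)L^k_t,&t<\gamma,\\[2pt] \int_{[0,\gamma)}F^k\,dG_l+S_l(\gamma-)L^k_\gamma,&t\ge\gamma,\end{cases}\qquad W_k=\operatorname*{ess\,sup}_{\tau\ge\vartheta}E[Z_\tau\mid\mathscr F_\vartheta].$$

*Step 1: $V_k\ge W_k$.* Announce $\gamma$ by times $\gamma_n\ge\vartheta$. Given $\tau$, let player $k$ deviate to stopping at $(\tau+1/n)\wedge\gamma_n$. This time precedes all extensions, so the payoff is given by (A.1).

On $\{\tau<\gamma\}$ the expression (A.1) tends to $Z_\tau$ by right-continuity. On $\{\tau\ge\gamma\}$ its lower limit is at least $Z_\gamma$, because $\Delta G_l(\gamma_n)\to0$ and $\liminf_n L^k_{\gamma_n}\ge L^k_\gamma$. Fatou's lemma proves the claim.

*Step 2: the outcome is unchanged.* Let $\bar V_k$ be the payoff (2.2) with $v^k$ replaced by $L^k_\gamma$. Since $L^k_\gamma\ge F^k_\gamma\ge M^k_\gamma$, we have $v^k\le L^k_\gamma$. Paying $F^k$ for ties before $\gamma$, as in the proof of Lemma 2.2, gives
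$$V_k\le\bar V_k\le E\Big[\int_{[0,\infty]}Z\,dG_k\,\Big|\,\mathscr F_\vartheta\Big]\le W_k .$$
By Step 1 these are all equalities. Hence $v^k=L^k_\gamma$ for both players wherever $S_1(\gamma-)S_2(\gamma-)>0$.

Let $i$ be the player who leads at $\gamma<\infty$ in the new profile. Then $L^i_\gamma>F^i_\gamma\ge M^i_\gamma$, so $v^i=L^i_\gamma$ forces $p_i=1$. Thus $i$ also leads for sure in the original equilibrium wherever $\gamma$ is reached with positive probability. The two profiles agree before $\gamma$. They therefore have the same outcome and the same payoffs $V_k=W_k$.

*Step 3: no deviation is profitable.* Let $\tilde Y$ be player $k$'s process (2.3) against the new strategy of $l$. It equals $Z$ before $\gamma$, and everywhere if $\gamma=\infty$. By Lemma A.3, the best-reply value in the subgame at $\gamma$ is $L^k_\gamma$ or $F^k_\gamma$, hence at most $L^k_\gamma$. By (2.1), therefore, $E[\tilde Y_\tau\mid\mathscr F_\gamma]\le Z_\gamma$ on $\{\tau\ge\gamma\}$. Lemma 2.2 bounds every deviation by $W_k$.

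Finally, Step 2 with $\vartheta=0$ gives the claim about the outcome from time zero. ∎

**Proof of Proposition 3.6.** If (3.2) fails, player $k$ gains by stopping at $\theta$ on the event where it fails.

If (3.2) holds, let nobody stop before $\tau$. Use the rules of Lemma A.3 on $[\tau,\sigma)$, and the given standard equilibrium from $\sigma$ on. Only subgames starting before $\tau$ need checking. There player $k$'s process (2.3) satisfies $Y_\theta=L^k_\theta$ on $\{\theta<\tau\}$. By Lemma A.3 it satisfies $E[Y_\theta\mid\mathscr F_\tau]\le\xi^k$ on $\{\theta\ge\tau\}$. So (3.2) and Lemma 2.2 bound every deviation by the conditional expectation of $\xi^k$, which is player $k$'s payoff. ∎

**Proof of Proposition 4.2.** Let $I_1=I_2$. The following facts are from Riedel and Steg (2014, Section 4.2).

- The advantage $D_t$ is $e^{-rt}$ times a continuous function of $X_t$. This function is positive exactly on an interval $(x^P,x^F)$ with $x^P>0$.
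- $F$ is a supermartingale, and a martingale on $[\vartheta,\tau^F(\vartheta)]$ for every $\vartheta$.
- $F>M$ while $X<x^F$, and $D=0$ while $X\ge x^F$.

Let $\vartheta$ be the hitting time of $x^P$, which is finite with positive probability. Suppose there is a standard equilibrium. By Lemma A.5, applied to $\log X$, the node $\vartheta$ is neutral and play ends at once there. This contradicts Proposition 3.1(2) with $\rho=\tau^F(\vartheta)$.

Now let $I_1<I_2$, so that $x_1^F<x_2^F$. Where $X_t<x_2^F$, firm 1 enjoys a strictly longer monopoly than firm 2 with positive probability, and never a shorter one. Hence
$$L^1_t-L^2_t>e^{-rt}(I_2-I_1)\ge F^1_t-F^2_t ,$$
that is, $D^1_t>D^2_t$. Where $X_t\ge x_1^F$ we have $L^2_t=M^2_t\le F^2_t$. It follows that $\mathcal P=\{D^2>0\}$, and that $X\le x_1^F$ and $D^1>0$ on $\bar{\mathcal P}$.

The process $L^1$ is $e^{-rt}$ times a continuous function of $X$ that is a combination of powers on either side of $x_2^F$. By the Itô–Tanaka formula it is a semimartingale. So every preemption node is tame, with $i=1$.

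Apply the construction of Theorem 3.4 to the plans $\tau^*$ and $\eta$, with $\gamma_\beta=\tau^{\mathcal P}(\rho_\beta)$ and firm 1 as leader. Steg states his result for reduced-form payoffs at $\tau^{\mathcal P}$, so we check the subgames $\vartheta\in[\rho_\beta,\gamma_\beta)$ directly. Play ends at $\tau^*(\vartheta)$. A tie can occur only where $X\ge x_2^F$, and there $L^k=F^k=M^k$. The firms thus receive $L^1$ and $F^2$ at $\tau^*(\vartheta)$.

Firm 1's best-reply value at $\eta(\vartheta)$ is $L^1_{\eta(\vartheta)}$. This follows from Lemma A.3 if $\eta(\vartheta)=\gamma_\beta$, and from $L^1=F^1$ otherwise. So $\tau^*(\vartheta)$ is a best reply. For firm 2, $D^2\le0$ before $\tau^*(\vartheta)$, whence $Y_\tau\le F^2_{\tau\wedge\tau^*(\vartheta)}$. Since $F^2$ is a martingale on $[\vartheta,\tau_2^F(\vartheta)]$, firm 2 cannot gain either. ∎

**Proof of Theorem 4.3.** Clearly (2) implies (1).

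*(1) implies (3).* Suppose that $J<\infty$. Then $X$ is not compound Poisson, so it leaves its starting point immediately. By Blumenthal's zero-one law, $0$ is regular for $(0,\infty)$ or for $(-\infty,0)$. Reflecting $X$ and $\ell$ if necessary, assume the former.

By the Kesten–Bretagnolle theorem, the hitting time $\vartheta$ of $a$ is finite with positive probability. By Lemma A.5 it is a neutral node at which every standard equilibrium ends play at once. Proposition 3.1(2), with $\rho=\infty$, shows that there is no standard equilibrium.

*(3) implies (2).* We verify the hypothesis of Lemma A.2 with $\Lambda=0$. Let $\gamma$ be a preemption node and work on $\{\gamma<\infty\}$, where $X_\gamma\in[a,b]$.

If $X$ is compound Poisson, it is constant from $\gamma$ until its next jump $\sigma$. Hence $X_\gamma\in(a,b)$, and $D\mathbf 1_{[\gamma,\sigma)}$ is non-increasing from $\gamma$ on, as required.

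Otherwise $X$ a.s. never visits $a$ or $b$, so $c:=\ell(X_\gamma)>0$. Moreover the Lévy measure $\Pi$ is infinite. Indeed, if it were finite, $X$ would have a Brownian part or a non-zero drift, and the integrand of $J$ would be $O(\xi^{-2})$.

Let $K<\infty$ bound the absolute value of the generator of $X$ applied to $\ell$. Choose $\mathscr F_\gamma$-measurable numbers $\delta>\varepsilon>0$, first $\delta$ and then $\varepsilon$, such that $\ell\ge c/2$ within distance $2\delta$ of $X_\gamma$ and
$$\tfrac c2\,\Pi(\varepsilon<|y|\le\delta)\ge K+\|\ell\|_\infty\,\Pi(|y|>\delta). \tag{A.2}$$
Let $\sigma$ be the first time after $\gamma$ at which $|X_t-X_\gamma|\ge\delta$ or $|\Delta X_t|>\varepsilon$. Then $\sigma>\gamma$, $E[\sigma-\gamma\mid\mathscr F_\gamma]<\infty$, and $D>0$ on $[\gamma,\sigma)$.

Take stopping times $\gamma\le\theta\le\tau\le\sigma$ and work on $\{\theta<\sigma\}$. Let $N_1$ and $N_2$ count the jumps in $(\theta,\tau]$ whose absolute size lies in $(\varepsilon,\delta]$ and in $(\delta,\infty)$, respectively. Such a jump can occur only at $\sigma$, and $\ell(X_\sigma)\ge c/2$ unless $|\Delta X_\sigma|>\delta$. Hence
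$$\ell(X_\tau)\mathbf 1_{\tau<\sigma}\le\ell(X_\tau)-\tfrac c2N_1+\|\ell\|_\infty N_2 .$$
By Dynkin's formula and the compensation formula, the conditional expectation of the right side given $\mathscr F_\theta$ is at most
$$\ell(X_\theta)+\Big(K-\tfrac c2\Pi(\varepsilon<|y|\le\delta)+\|\ell\|_\infty\Pi(|y|>\delta)\Big)E[\tau-\theta\mid\mathscr F_\theta].$$
By (A.2) this does not exceed $\ell(X_\theta)$. So $\ell(X)\mathbf 1_{[\gamma,\sigma)}$ is a non-negative supermartingale on $[\gamma,\sigma]$, and discounting preserves this property. ∎

### A.2 Technical results

A *rule* on a stochastic interval $[\rho,\rho')$ is a family of adapted, right-continuous survival functions $S^\vartheta(t)$, for $\rho\le\vartheta\le t<\rho'$, that satisfies (2.1).

**Lemma A.1.** *Let $\rho_0=0$. For each countable ordinal $\beta$ let $\rho_{\beta+1}\ge\rho_\beta$ be a stopping time that is strictly later on $\{\rho_\beta<\infty\}$, and take suprema at limit ordinals. Then $\rho_\beta=\infty$ a.s. for some countable $\beta$.*

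*Rules given on the intervals $[\rho_\beta,\rho_{\beta+1})$, or on finitely many consecutive subintervals of each, combine to a time-consistent standard strategy. It is pure if the rules are.*

*Proof.* The numbers $Ee^{-\rho_\beta}$ decrease strictly as long as they are positive, which is possible for only countably many $\beta$. So countably many of the intervals partition $[0,\infty)$.

Define $S^\vartheta(t)$ as the product, over all intervals, of the probability under the interval's rule of surviving its intersection with $[\vartheta,t]$. This product is adapted and non-increasing. It is right-continuous because only one factor varies immediately to the right of any $t$. It satisfies (2.1) because each factor does and left limits commute with the product by monotone convergence. ∎

The interval that contains $\vartheta$ is determined by $\mathscr F_\vartheta$, so best replies can be checked one interval at a time.

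**Lemma A.2.** *Let the game be symmetric and $F$ a martingale. Suppose that every preemption node $\gamma$ admits a stopping time $\sigma\ge\gamma$ and a finite, continuous, non-decreasing adapted process $\Lambda$ such that:*

- *$\sigma>\gamma$ on $\{\gamma<\infty\}$, and $D>0$ on $[\gamma,\sigma)$;*
- *$Z:=e^{-\Lambda}D\mathbf 1_{[\gamma,\sigma)}$ is a supermartingale on $[\gamma,\sigma]$.*

*Then there is a standard preemptive equilibrium. It is pure if always $\Lambda=0$.*

*Proof.* In Lemma A.1 let $\gamma_\beta=\tau^{\mathcal P}(\rho_\beta)$, and let $\rho_{\beta+1}$ be the time $\sigma$ belonging to $\gamma_\beta$. Nobody stops on $[\rho_\beta,\gamma_\beta)$. On $[\gamma_\beta,\rho_{\beta+1})$ a leader stops for sure at every time, and the other player survives from $\theta$ to $t$ with probability $e^{\Lambda_\theta-\Lambda_t}$. The roles are exchanged from $\beta$ to $\beta+1$. Player 1 leads at $\beta=0$ and at limit ordinals. These strategies are preemptive.

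Let $\vartheta\in[\rho_\beta,\rho_{\beta+1})$, and put $\theta=\vartheta\vee\gamma_\beta$ and $\sigma=\rho_{\beta+1}$. Since $F$ is a martingale, Lemma 2.2 and (2.3) show that player $k$'s best-reply value is
$$F_\vartheta+\operatorname*{ess\,sup}_{\tau\ge\vartheta}E[S_l(\tau)D_\tau\mid\mathscr F_\vartheta].$$

The leader $i$ stops alone at $\theta$. The follower $j$ earns $F_\vartheta$. This is optimal, because $D\le0$ before $\theta$ and $S_i=0$ from $\theta$ on.

The leader earns $F_\vartheta+E[D_\theta\mid\mathscr F_\vartheta]$. We have $D\le0$ on $[\vartheta,\theta)$ and on $[\sigma,\gamma_{\beta+1})$, and $S_j=0$ from $\gamma_{\beta+1}$ on. Therefore, for every $\tau\ge\vartheta$,
$$S_j(\tau)D_\tau\le e^{\Lambda_\theta}Z_{(\tau\vee\theta)\wedge\sigma},$$
where the right side is read as zero if $\theta=\infty$. Its conditional expectation given $\mathscr F_\theta$ is at most $D_\theta$. So the leader cannot gain. ∎

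**Lemma A.3.** *Let $L^k,F^k$ be continuous on $[0,\infty)$, $k=1,2$. Let $\gamma\le\sigma_0$ be stopping times and $i$ an $\mathscr F_\gamma$-measurable player. Assume that $L^i$ is a semimartingale on $[\gamma,\sigma_0]$, and that $\sigma_0>\gamma$ and $D^i_\gamma>0$ on $\{\gamma<\infty\}$. Assume also that the filtration is continuous or that $\sigma_0=\infty$.*

*Then there are rules on an interval $[\gamma,\sigma)$, non-empty where $\gamma<\infty$, with the following property. In every subgame starting at $\theta\in[\gamma,\sigma)$, player $i$ stops alone immediately. The best-reply values are the resulting payoffs $L^i_\theta$ and $F^j_\theta$, whatever standard rules apply from $\sigma$ on.*

*Proof.* Work on $\{\gamma<\infty\}$. For $t\ge\gamma$ put
$$H_t=E[(\sigma_0-\gamma)\wedge1\mid\mathscr F_t]-(t-\gamma).$$
Under either assumption $H$ is continuous. It is positive at $\gamma$ and zero at $\sigma_0\wedge(\gamma+1)$. Define
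$$m_t=\max_{\gamma\le u\le t}\max\big\{2(1-D^i_u/D^i_\gamma),\ 1-H_u/H_\gamma\big\},\qquad\sigma=\inf\{t\ge\gamma:m_t=1\}.$$
Then $\gamma<\sigma\le\sigma_0\wedge(\gamma+1)$, and $D^i\ge D^i_\gamma/2$ on $[\gamma,\sigma]$. On this interval write $dL^i=dN+dA$, with a continuous local martingale $N$ and a continuous process $A$ of finite variation. Put
$$q_t=\exp\Big(-\int_\gamma^t\frac{|dA|}{D^i}\Big),\qquad s_t=(1-m_t)\,q_t .$$
The process $s$ is continuous and non-increasing. It is positive before $\sigma$ and zero at $\sigma$.

Let player $i$ stop for sure at every time of $[\gamma,\sigma)$, and let $S_j^\theta(t)=s_t/s_\theta$. Player $j$ has no atom at $\theta$, so he earns $F^j_\theta$. This is the constant value of his process (2.3). For player $i$, integration by parts on $[\theta,\sigma]$ gives
$$s_\theta\,dY=s\,dL^i+D^i\,ds=s\,dN+s\,(dA-|dA|)-D^iq\,dm ,$$
and $Y$ is constant from $\sigma$ on. Being dominated, $Y$ is a supermartingale on $[\theta,\infty]$, with $Y_\theta=L^i_\theta$. Lemma 2.2 completes the proof. ∎

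The next lemma says that both players can be willing to wait only if there is enough to compensate each of them. A similar observation is made in Christensen and Oliú (2026, Remark 2.12). We then apply it repeatedly, in the spirit of the algorithm of Steg (2018a, Section 8).

**Lemma A.4.** *Let the game be symmetric and $F$ a supermartingale. In a standard equilibrium, let $\vartheta\le\eta$ be stopping times with $S_1^\vartheta(\eta)S_2^\vartheta(\eta)=0$. Where play does not end at once at $\vartheta$,*
$$2D_\vartheta\le R:=E\Big[\sup_{\vartheta\le t\le\eta}D^+_t\,\Big|\,\mathscr F_\vartheta\Big].$$

*Proof.* Put $g_k=G_k(\vartheta)$. Lemma 2.2 with $\tau=\vartheta$ gives
$$V_1+V_2\ge2F_\vartheta+(2-g_1-g_2)D_\vartheta .$$
The two realized payoffs add up to $2F+D$ if there is a single leader, and to at most $2F$ otherwise. Play ends at a mixture of the stopping times $\tau_1(x)\wedge\tau_2(y)\le\eta$. Since $F$ is a supermartingale,
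$$V_1+V_2\le2F_\vartheta+(g_1+g_2-2g_1g_2)D_\vartheta+(1-g_1)(1-g_2)R .$$
Subtracting gives $(1-g_1)(1-g_2)(2D_\vartheta-R)\le0$. ∎

**Lemma A.5.** *Let the game be symmetric and $F$ a supermartingale. Let $D_t=e^{-rt}\ell(X_t)$, where $X$ is a Lévy process of the filtration for which $0$ is regular for $(0,\infty)$. Assume that $\ell$ is continuous and that $\{\ell>0\}=(a,b)$ is bounded and non-empty.*

*If $X_\vartheta=a$ on $\{\vartheta<\infty\}$, then $\vartheta$ is a preemption node, and every standard equilibrium ends play at once at $\vartheta$.*

*Proof.* The first claim follows from regularity and right-continuity. For the second, fix a standard equilibrium. Call a Borel set $B$ *terminal* if, for every stopping time $\theta$, play ends at once a.s. on $\{\theta<\infty,\ X_\theta\in B\}$. Countable unions of terminal sets are terminal.

Lemma A.4 with $\eta=\infty$ shows that $\{\ell>\frac12\max\ell\}$ is terminal. So some non-empty open interval with right end $d\le b$ is terminal. Let $c\ge a$ be the smallest number for which $(c,d)$ is terminal.

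For a stopping time $\theta$, let $\eta$ be the first entrance time of $X$ into $(c,d)$ from $\theta$ on. It is the decreasing limit of the entrance times into compact subintervals. So (2.4) gives $S_1^\theta(\eta)S_2^\theta(\eta)=0$. By Lemma A.4 and the strong Markov property, the set $\{2\ell>g\}$ is terminal, where
$$g(x)=E_x\Big[\sup_{0\le t\le\eta}\ell^+(X_t)\Big]$$
and $\eta$ is now measured from time zero.

Realize the process started at $x$ as $x+X^0$, with $X^0_0=0$. By regularity, $X^0$ a.s. takes values in $(0,d-c)$ at arbitrarily small times. Hence $\eta=0$ for $x=c$, and $\eta\to0$ a.s. as $x\uparrow c$. By right-continuity and bounded convergence, $g(c)=\ell(c)$ and $g(x)\to\ell(c)$ as $x\uparrow c$.

If $c>a$, then $\ell(c)>0$, so $(c-\varepsilon,c]$ is terminal for some $\varepsilon>0$. This contradicts the choice of $c$. Thus $c=a$. For $\theta=\vartheta$ we then have $\eta=\vartheta$, so play ends at once at $\vartheta$. ∎
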